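# A SHORT PROOF OF A CORRECTED UNIT STEPSIZE THEOREM FOR ESSENTIALLY QUADRATIC PENALTY FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Papadakis and Papalambros claimed that their essentially quadratic merit function is decreased by the unit step in all late iterations of sequential quadratic programming. As stated the claim is false, and two counterexamples are given. A corrected form is proved in a few lines from Taylor's formula and the inequality $1+\delta\le e^\delta$. Suppose that the iterates converge to a regular point, the search directions tend to zero, and the Hessian approximations are positive definite and bounded. Then, for any fixed penalty coefficient, the unit step decreases the merit function in every late iteration at which the constraint violation is at least an explicit constant times the squared step length. The original argument needs such a lower bound but does not state it.

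The bound may be dropped if the active constraints behave as equalities, the Hessian approximations converge on the tangent plane to the positive definite reduced Hessian, and either the penalty coefficient is below an explicit threshold or the exponents are held constant in $(1,2)$.

**Key Words:** Merit functions, sequential quadratic programming, Maratos Effect, essentially quadratic penalty functions, unit stepsize

## 1. Introduction

A sequential quadratic programming (SQP) method solves a nonlinear constrained problem through a succession of quadratic models. The model built at the iterate $x_k$ supplies a direction $d_k$ and a multiplier estimate. A line search on a merit function then decides how far to move. The merit function secures convergence from remote starting points (Han [7]), whereas fast local convergence depends on taking the whole step $d_k$.

These two aims can conflict. Arbitrarily close to a solution, a nonsmooth merit function may reject an excellent full step because the constraints are curved (Maratos [9]). Known remedies include the watchdog technique of Chamberlain et al. [4], the corrected steps of Mayne & Polak [10] and Fukushima [5], and the smooth merit functions of Powell & Yuan [12] and Gill et al. [6]. Bonnans [3] obtained unit steps by adding a small nonsmooth penalty to the Lagrangian. More recently, Berahas et al. [1] placed curvature terms in the line search test.

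Papadakis & Papalambros [11] added to the Lagrangian the essentially quadratic penalty of Kort & Bertsekas [8], with exponents recomputed at every iteration. Let $m_k(\alpha)$ be this merit function at $x_k+\alpha d_k$. Their main result, Lemma 3.2 of [11], asserts under boundedness, rank and positive definiteness assumptions that

$$m_k(1)<m_k(0)\quad\text{for all sufficiently large }k. \tag{1.1}$$

Its proof passes through a convexity lemma, second derivatives of the penalty, and a Newton iteration for the exponent.

**That statement is false, so it cannot be proved at its printed strength.** What we prove instead, under the regularity assumption (A) below, is that the unit step decreases the merit function in all late iterations where the constraint violation is at least $C\|d_k\|^2$. This is the kind of lower bound on which the argument of [11] tacitly relies. None of the three devices just listed is needed.

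The closest earlier analysis known to us is that of Bonnans [3]. Expanding the Lagrangian and the constraint violation separately along the step is taken from that line of work, and the curvature terms in our estimate also occur in [1]. Our contribution is the inequality of Lemma 3.1, which opens the merit function of [11] to this treatment, together with its consequences and the counterexamples.

Section 2 describes the merit function and locates the gap in the original argument. Section 3 contains the short proof, followed by sufficient conditions for Eq. (1.1) itself. Section 4 gives the counterexamples, and Section 5 returns to the test problems of [11]. Global convergence is not considered.

## 2. Motivation

Let $f,g_1,\dots,g_m$ be twice continuously differentiable on $\mathbb R^n$. The problem is

$$\text{minimize } f(x)\quad\text{subject to}\quad g_j(x)\le0\ \ (j\in I),\qquad g_j(x)=0\ \ (j\in E). \tag{2.1}$$

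The analysis in [11] is written for inequalities and its experiments use equalities, so we allow both. Put $[t]_j=\max(t,0)$ for $j\in I$ and $[t]_j=|t|$ for $j\in E$. Each function $[\,\cdot\,]_j$ is subadditive and positively homogeneous, and $0\le[t]_j\le|t|$.

Given a symmetric positive definite matrix $B_k$, the direction $d_k$ and the multiplier vector $\lambda_k$ come from the subproblem

$$\text{minimize } \tfrac12d^TB_kd+\nabla f(x_k)^Td\quad\text{subject to}\quad [\,g_j(x_k)+\nabla g_j(x_k)^Td\,]_j=0\ \text{ for all } j, \tag{2.2}$$

whose constraints are the usual linear inequalities and equations. With $L(x,\lambda)=f(x)+\lambda^Tg(x)$, its optimality conditions give

$$\nabla_xL(x_k,\lambda_k)=-B_kd_k. \tag{2.3}$$

Suppressing the index $k$ on components, we write

$$v_j=[g_j(x_k)]_j,\qquad w_j=[g_j(x_k+d_k)]_j,\qquad s_j=g_j(x_k)+\nabla g_j(x_k)^Td_k,\qquad V_k=\sum_jv_j .$$

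Thus $v_j$ and $w_j$ are the violations before and after the unit step, and $[s_j]_j=0$.

For a fixed penalty coefficient $c>0$, the merit function of [11] is

$$m_k(\alpha)=L(x_k+\alpha d_k,\lambda_k)+c\sum_j\varphi\big(\rho_j,[g_j(x_k+\alpha d_k)]_j\big),\qquad \varphi(\rho,t)=\frac{t^\rho}{\rho}+\frac{t^2}{2}, \tag{2.4}$$

with the exponents

$$\rho_j=\begin{cases}1+\dfrac{(1+s_j)\,v_j}{v_j(1-\ln v_j)-s_j}&\text{if }0<v_j<1,\\[2mm] 2&\text{otherwise.}\end{cases} \tag{2.5}$$

This is Eq. (3.9) of [11], rewritten in terms of $s_j$. For an equality, the rule is applied to whichever of $\pm g_j$ is nonnegative at $x_k$. As in Lemma 3.2 of [11], we call the unit step *accepted* when $m_k(1)<m_k(0)$.

The proof in [11] absorbs remainders of order $\|d_k\|^2$ into terms of size $v_j$ or $v_j/|\ln v_j|$; see Eqs. (3.18), (3.24) and (3.32) there. This requires a lower bound on the violation. The subproblem supplies only the upper bound $v_j=O(\|d_k\|)$, and the proof uses it as if it gave the exact order.

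Once the missing hypothesis is stated, a direct argument is available. If $s_j=0$ and $0<v_j<1$, Eq. (2.5) gives

$$\delta:=\rho_j-1=\frac1{1-\ln v_j},\qquad v_j^{\,\delta}=e^{\delta-1}\to\frac1e\quad\text{as }v_j\to0. \tag{2.6}$$

The penalty at $x_k$ is therefore about $v_j/e$, which is linear in the violation. It is enough to compare this amount with the second order cost of the step.

## 3. Convergence Analysis

We work under the following assumption.

**(A)** $x_k\to x^*$ and $0\ne d_k\to0$. The matrices $B_k$ are positive definite and bounded. The gradients of the constraints active at $x^*$ are linearly independent.

This is the setting of [11], with the rank condition understood to hold at the limit point.

Since $v_j\le|\nabla g_j(x_k)^Td_k|\to0$, the point $x^*$ is feasible. Let $\mathcal A=\{j: g_j(x^*)=0\}$. For $j\notin\mathcal A$ and large $k$ we have $s_j<0$, so the $j$th multiplier vanishes, and also $v_j=w_j=0$. Equation (2.3) and linear independence then show that $\lambda_k$ converges to a limit $\lambda^*$. Set

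$$H=\nabla^2_{xx}L(x^*,\lambda^*),\qquad G_j=\nabla^2g_j(x^*).$$

All that we need to know about the exponents is the following.

**Lemma 3.1.** Assume (A) and choose the exponents by Eq. (2.5). For large $k$ and every $j$,

$$\varphi(\rho_j,v_j)\ge v_j/e,\qquad\qquad \varphi(\rho_j,t)\le t+t^2/2\quad(0\le t\le1). \tag{3.1}$$

**Proof:** If $v_j=0$, then $\rho_j=2$ and both bounds are clear. Otherwise, for large $k$, we have $0<v_j<1$ and $-1<s_j\le0$, because $|s_j|\le v_j+|\nabla g_j(x_k)^Td_k|\to0$. By Eq. (2.5), $\delta=\rho_j-1$ satisfies $0<\delta\le1/(1-\ln v_j)$. Since $1+\delta\le e^\delta$,

$$\frac{v_j^{1+\delta}}{1+\delta}\ \ge\ v_j\,e^{-\delta(1-\ln v_j)}\ \ge\ \frac{v_j}{e}.$$

The second bound follows from $\rho_j>1$. ●

The corrected form of the main result of [11] now follows from Taylor's formula.

**Theorem 3.2.** Assume (A), fix any $c>0$, and choose the exponents by Eq. (2.5). Then

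$$m_k(1)-m_k(0)\le-\frac ce\,V_k-d_k^TB_kd_k+\frac12d_k^THd_k+\frac c2\sum_{j\in\mathcal A}[d_k^TG_jd_k]_j+o(\|d_k\|^2). \tag{3.2}$$

In particular, fix any $C>\frac e2\big(\|H\|/c+\sum_{j\in\mathcal A}\|G_j\|\big)$. The unit step is accepted at every sufficiently large $k$ for which

$$V_k\ge C\|d_k\|^2. \tag{3.3}$$

**Proof:** By Taylor's formula and Eq. (2.3),

$$L(x_k+d_k,\lambda_k)-L(x_k,\lambda_k)=-d_k^TB_kd_k+\tfrac12d_k^THd_k+o(\|d_k\|^2). \tag{3.4}$$

Likewise $g_j(x_k+d_k)=s_j+\frac12d_k^TG_jd_k+o(\|d_k\|^2)$. As $[s_j]_j=0$, we get

$$w_j\le\tfrac12[d_k^TG_jd_k]_j+o(\|d_k\|^2). \tag{3.5}$$

By Lemma 3.1, the penalty term changes by at most $c\sum_{j\in\mathcal A}(w_j+w_j^2/2-v_j/e)$. Together with Eqs. (3.4) and (3.5), this gives Eq. (3.2).

Under Eq. (3.3), and since $d_k^TB_kd_k>0$, the right side of Eq. (3.2) is at most

$$\Big(-\frac{cC}{e}+\frac12\|H\|+\frac c2\sum_{j\in\mathcal A}\|G_j\|+o(1)\Big)\|d_k\|^2,$$

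which is negative for large $k$. ●

Thus Eq. (1.1) holds for every $c>0$ whenever $\|d_k\|^2=o(V_k)$, however inaccurate $B_k$ may be. This includes the case actually treated in [11], where $V_k$ has the exact order $\|d_k\|$. In that case Eq. (3.2) also removes the logarithmic loss from the decrease estimated in Eq. (3.32) of [11]. We have not assumed that the set of violated constraints settles down.

When Eq. (3.3) fails, the accuracy of $B_k$ matters. Define the tangent plane

$$T=\{p:\nabla g_j(x^*)^Tp=0\ \text{ for all }j\in\mathcal A\}.$$

The discussion in [11] treats the active constraints as equalities and lets $B_k$ converge on $T$. We make these conditions precise, and include second order sufficiency.

**(B1)** For large $k$, every inequality $j\in\mathcal A$ satisfies $g_j(x_k)\ge0$ and $s_j=0$.

**(B2)** For every nonzero $p\in T$, $\ p^TB_kp\to p^THp>0$.

Condition (B1) is void for equality constrained problems. Under (B2) the threshold

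$$c^*=\inf_{p\in T,\ \|p\|=1}\ \frac{p^THp}{\sum_{j\in\mathcal A}[p^TG_jp]_j} \tag{3.6}$$

is positive. Here a quotient with zero denominator, or an empty infimum, is $+\infty$.

**Theorem 3.3.** Assume (A), (B1) and (B2). Then Eq. (1.1) holds in each of the following cases:

(a) the exponents are chosen by Eq. (2.5), and $0<c<c^*$;

(b) all exponents equal a constant $\rho\in(1,2)$, and $c>0$ is arbitrary.

**Proof:** Suppose that $m_k(1)\ge m_k(0)$ along a subsequence. We may assume that $d_k/\|d_k\|\to p$ along it.

In case (a), Theorem 3.2 gives $v_j=O(\|d_k\|^2)$. In case (b), Eq. (3.5) gives $\varphi(\rho,w_j)=O(\|d_k\|^{2\rho})=o(\|d_k\|^2)$, so by Eq. (3.4)

$$0\le m_k(1)-m_k(0)\le-\frac c\rho\sum_jv_j^{\,\rho}-d_k^TB_kd_k+\frac12d_k^THd_k+o(\|d_k\|^2). \tag{3.7}$$

Hence $v_j=O(\|d_k\|^{2/\rho})$. In both cases, therefore, $v_j=o(\|d_k\|)$.

By (B1), $|\nabla g_j(x_k)^Td_k|=v_j$ for $j\in\mathcal A$, so $p\in T$. By (B2) and the boundedness of $B_k$, we have $d_k^TB_kd_k/\|d_k\|^2\to p^THp$.

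Now drop the first term of the upper bound in Eq. (3.2) or Eq. (3.7), divide by $\|d_k\|^2$, and pass to the limit. In case (a) we obtain $p^THp\le c\sum_{j\in\mathcal A}[p^TG_jp]_j$, contrary to $c<c^*$. In case (b) we obtain $p^THp\le0$, contrary to (B2). ●

The compactness argument is the familiar one from the theory of augmented Lagrangians (Bertsekas [2]), and part (a) is the analogue of the small penalty result of [3]. Part (b) shows that, under (B1) and (B2), the aim of [11] is achieved for every $c>0$ by keeping the exponent constant. The obstacle in part (a) is that Eq. (2.5) lets the exponent approach one, so that the penalty on $w_j$ need not be $o(\|d_k\|^2)$.

## 4. Counterexamples

We now show that (A) does not imply Eq. (1.1), even together with (B2). Both examples are complete runs of an SQP method with a constant matrix $B_k$. In each, the unit step is rejected at every iteration.

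**Example 4.1.** Consider

$$\text{minimize } \tfrac12x^2-x\quad\text{subject to}\quad x\le0,$$

with solution $x^*=0$, and take $B_k=1/4$. At any $x_k<0$, the subproblem gives $d_k=-x_k$ and $\lambda_k=1-\frac34x_k>0$. The whole step is feasible, so the penalty vanishes. For every $c$ and every choice of exponents,

$$m_k(\alpha)-m_k(0)=\big(\tfrac12\alpha^2-\tfrac14\alpha\big)x_k^2,\qquad0\le\alpha\le1. \tag{4.1}$$

This is positive at $\alpha=1$. Any stepsize in $(0,1]$ that decreases $m_k$ is less than $1/2$, and so leads to another negative iterate.

The exact minimizer $\alpha=1/4$ also passes the Goldstein tests used in [11]. It gives $x_{k+1}=\frac34x_k\to0$. Hence (A) and all the hypotheses of Lemma 3.2 of [11] hold, but Eq. (1.1) fails. Since $T=\{0\}$, condition (B2) holds as well and $c^*=\infty$. Thus (B1) cannot be omitted from Theorem 3.3.

In the next example the iterates are infeasible and $B_k$ equals the Hessian of the Lagrangian at the solution. The failure is a true Maratos Effect.

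**Example 4.2.** Given any $c>0$, write $x=(y,z)$ and consider

$$\text{minimize } \tfrac12(y^2+z^2)+3y^2z-6y^4\quad\text{subject to}\quad g(x)=(z-3y^2)/c=0.$$

On the feasible set the objective equals $\frac12y^2+\frac{15}2y^4$. The solution is therefore the origin, with $\lambda^*=0$ and $H$ the identity matrix. Take $B_k=H$ and choose the exponent by Eq. (2.5).

At a point $x_k=(y,4y^2)$ with $y>0$, we have $\nabla f=(y,7y^2)$. The vector $d_k=-\nabla f$ satisfies the linearized constraint, so it solves the subproblem with $\lambda_k=0$. Then

$$x_k+\alpha d_k=\big((1-\alpha)y,\ (4-7\alpha)y^2\big),\qquad g(x_k+\alpha d_k)=(1-\alpha-3\alpha^2)\,v,\qquad v=y^2/c.$$

By Eq. (2.6), $\varphi(\rho,av)=(a/e+o(1))v$ as $y\to0$, for each fixed $a\ge0$. Consequently, for each fixed $\alpha$,

$$\frac{m_k(\alpha)-m_k(0)}{y^2}\ \longrightarrow\ F(\alpha)=\frac{(1-\alpha)^2-1}{2}+\frac{|1-\alpha-3\alpha^2|-1}{e}. \tag{4.2}$$

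Also $m_k'(0)=-\|d_k\|^2-c(v^\rho+v^2)=-(1+1/e+o(1))y^2$. The relevant values are

$$F(1)=\frac2e-\frac12>0,\qquad F\big(\tfrac14\big)=-\frac7{16}\Big(\frac12+\frac1e\Big)<-\frac14\Big(1+\frac1e\Big).$$

Use backtracking with trial stepsizes $1,\frac14,\frac1{16},\dots$ and the Armijo test $m_k(\alpha)\le m_k(0)+\varepsilon\alpha m_k'(0)$, where $0<\varepsilon<\frac12$. For all small $y$, this search rejects $\alpha=1$ and takes $\alpha=1/4$. The new iterate is $\big(\frac34y,\ 4(\frac34y)^2\big)$, which lies on the same parabola.

A run started on the parabola near the origin therefore stays on it, converges only linearly, and never takes a unit step. Yet each rejected step would have reduced the error quadratically, since $\|x_k+d_k\|=3y^2$. Conditions (A), (B1) and (B2) all hold. Thus neither Eq. (3.3) in Theorem 3.2 nor the restriction on $c$ in Theorem 3.3(a) can be omitted.

Finally, $F$ is strictly concave on $[0,\frac14]$, because $\frac12-\frac3e<0$. Comparing the values at $\alpha=0,\frac18,\frac14$ shows that $m_k$ is not convex for large $k$. So the convexity assertion, Lemma 3.1 of [11], also fails for this equality constrained problem.

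## 5. The Test Problems

Both problems used in [11] have a single equality constraint whose Hessian is twice the identity. After a unit step, therefore, $V_{k+1}=\|d_k\|^2$ exactly. Under (A), Theorem 3.2 shows that a late unit step is followed by another acceptable one as soon as $\|d_{k+1}\|\le\|d_k\|/\sqrt C$. Fast convergence thus sustains itself on these problems, in agreement with the reported experiments.

Rejections are nevertheless possible there. Consider

$$\text{minimize } -x_1\quad\text{subject to}\quad g(x)=x_1^2+x_2^2-1\le0\quad(\text{or }=0).$$

The equality version is the second test problem of [11] with $10g$ subtracted from the objective, a change that affects neither $d_k$ nor $m_k$. Here $\lambda^*=\frac12$, $H$ is the identity, and $c^*=\frac12$.

Take $B=H$ and the points $x=\sqrt{1+v}\,(\cos t,\sin t)$, where $v=e^{-1/t}$ and $t\downarrow0$. The subproblem gives

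$$d=(1,0)-2\lambda x,\qquad\lambda=\frac{2x_1+v}{4(1+v)}\to\frac12,\qquad\frac{\|d\|}{t}\to1,\qquad w=\|d\|^2 .$$

By Eq. (2.6), $\delta=t/(1+t)$, so $w^\delta\to1$. Hence $\varphi(\rho,w)=(1+o(1))\|d\|^2$, while $\varphi(\rho,v)=o(\|d\|^2)$. The Lagrangian changes by exactly $(\lambda-1)\|d\|^2$, and so

$$m(1)-m(0)=\big(c-\tfrac12+o(1)\big)\|d\|^2. \tag{5.1}$$

For every $c>c^*$, including the value $c=1$ used in [11], the unit step is rejected at points arbitrarily close to the solution. These points are not claimed to form a run of the method. The proof of Theorem 3.3 applies to arbitrary sequences satisfying its hypotheses, and in that generality Eq. (5.1) shows that the threshold $c^*$ is exact for this problem.

## 6. Conclusion

The unit stepsize theorem of [11] does not hold as printed. Under assumption (A), its conclusion holds in all late iterations with $V_k\ge C\|d_k\|^2$. The reason is elementary: the exponent rule makes the penalty before the step at least $cV_k/e$, while the step costs only $O(\|d_k\|^2)$.

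Under the further conditions (B1) and (B2), all late unit steps are accepted if $c<c^*$, or for every $c>0$ if the exponent is a constant in $(1,2)$. These results concern strict decrease of the merit function. They make no assertion about the two-sided Goldstein test or the global convergence scheme of [11].

## References

[1] Berahas, A. S., Bollapragada, R., and Shi, J., "Modified Line Search Sequential Quadratic Methods for Equality-Constrained Optimization with Unified Global and Local Convergence Guarantees," arXiv:2406.11144, 2024.

[2] Bertsekas, D. P., "Constrained Optimization and Lagrange Multiplier Methods," Academic Press, New York, 1982.

[3] Bonnans, J. F., "Asymptotic Admissibility of the Unit Stepsize in Exact Penalty Methods," SIAM Journal on Control and Optimization, Vol. 27, pp. 631-641, 1989.

[4] Chamberlain, R. M., Powell, M. J. D., Lemaréchal, C., and Pedersen, H. C., "The Watchdog Technique for Forcing Convergence in Algorithms for Constrained Optimization," Mathematical Programming Study, Vol. 16, pp. 1-17, 1982.

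[5] Fukushima, M., "A Successive Quadratic Programming Algorithm with Global and Superlinear Convergence Properties," Mathematical Programming, Vol. 35, pp. 253-264, 1986.

[6] Gill, P. E., Murray, W., Saunders, M. A., and Wright, M. H., "Some Theoretical Properties of an Augmented Lagrangian Merit Function," in Advances in Optimization and Parallel Computing (P. M. Pardalos, ed.), North-Holland, 1992, pp. 101-128.

[7] Han, S. P., "A Globally Convergent Method for Nonlinear Programming," Journal of Optimization Theory and Applications, Vol. 22, pp. 297-309, 1977.

[8] Kort, B. W., and Bertsekas, D. P., "A New Penalty Function Method for Constrained Minimization," Proc. IEEE Conference on Decision and Control, New Orleans, 1972.

[9] Maratos, N., "Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems," Ph.D. Thesis, University of London, 1978.

[10] Mayne, D. Q., and Polak, E., "A Superlinearly Convergent Algorithm for Constrained Optimization Problems," Mathematical Programming Study, Vol. 16, pp. 45-61, 1982.

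[11] Papadakis, N. A., and Papalambros, P. Y., "Essentially Quadratic Penalty Functions and the Maratos Effect," Technical Report UM-MEAM-89-06, The University of Michigan, Ann Arbor, 1989.

[12] Powell, M. J. D., and Yuan, Y., "A Recursive Quadratic Programming Algorithm that Uses Differentiable Exact Penalty Functions," Mathematical Programming, Vol. 35, pp. 265-278, 1986.
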